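# Model-free PAC Time-Optimal Reaching without Training: A Polylogarithmic Competitive Ratio among Unknown Obstacles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot sent into unmapped ruins has to learn during its mission, so every exploratory step adds to its reaching time. We study model-free, Probably Approximately Correct (PAC) time-optimal reaching under this accounting, in the plane, among unknown disjoint axis-parallel rectangles. For a target line at distance $n$, every deterministic controller can be forced to take $\Omega(\sqrt n)$ times the shortest time. The best published randomized bound that we know, from 1996, is $O(n^{4/9}\log n)$. We give a safe controller that, with probability $1-\delta$, arrives within a factor $(\log n)^{O(1)}\log(1/\delta)$ of the shortest time, with all learning included. A point target costs one more factor, logarithmic in the shortest time. The controller learns only by comparing which of two rollouts came closer to the target.**

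## I. Introduction

A rescue has no rehearsal. A robot that enters a collapsed district has never seen its obstacles, and the survivors wait as long for a minute of exploration as for a minute of travel.

Liu et al. [1] use such a robot to motivate model-free PAC time-optimal control: with high probability, the robot should arrive safely and not much later than the shortest time possible. Their guarantee is stated after a training phase whose length is polynomial in the covering number of the state space. In a field of side $n$, that number is of order $n^2$, while the mission may take time of order $n$. They also leave deterministic guarantees open. We ask what can be guaranteed when the training time is counted.

For rectangular obstacles and a target line, this is the *wall problem* of online navigation [2], [3]. Its deterministic competitive ratio is $\Theta(\sqrt n)$, so a good deterministic guarantee is impossible. Randomization is known to give $O(n^{4/9}\log n)$ [4]. We show that it gives a polylogarithmic ratio.

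Our contributions are as follows:

1) We construct a controller whose expected reaching time is $(\log n)^{O(1)}$ times optimal in every scene, and we prove a corresponding PAC bound (Theorem 1). We extend the result to point targets (Theorem 2).
2) We design a comparison reward that combines control routines with a $1+o(1)$ loss. It works even though progress is measured on the clock of an optimal path that the robot cannot observe.
3) We give a search procedure that also loses only $1+o(1)$ at each spatial scale. This precision is needed because a constant loss at each scale would compound beyond any polylogarithm.

The exponent that we obtain is very large, and we do not propose the controller for practical use.

Section II reviews earlier work, and Section III collects the results we use. Section IV states the problem. Section V gives the controller and its analysis, Section VI treats point targets, and Section VII concludes.

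## II. Related Works

PAC time-optimality was formulated in [1], building on delayed Gaussian process Q-learning [8]. Safe learning without resets is studied in [9]. These works allow much more general dynamics than ours, but they do not bound the learning time by a small multiple of the shortest reaching time.

Online navigation does seek such bounds. Papadimitriou and Yannakakis [2] proved the deterministic $\Omega(\sqrt n)$ lower bound, and Blum, Raghavan and Schieber [3] matched it. The closest earlier result is the randomized algorithm of Berman et al. [4]. No randomized algorithm has a constant ratio [5]. Related problems include repeated trips [6], reaching the center of a room [7], and grids with a bounded number of blocked edges [10]. Table I compares the guarantees.

| Method | Prior training | Guarantee | Bound on reaching time |
|---|---|---|---|
| [1] | polynomial in covering number | probabilistic | additive gap, training excluded |
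| [3] | none | deterministic | ratio $O(\sqrt n)$, optimal |
| [4] | none | probabilistic | ratio $O(n^{4/9}\log n)$ |
| This paper | none | probabilistic | ratio $(\log n)^{O(1)}$ |

TABLE I: Guarantees for reaching a target in an unknown environment.

Several of our ingredients have known ancestors. We use exponential weights [11] with occasional full feedback, as in label-efficient prediction [12], and self-play on comparisons, as in dueling bandits [13]. Turning a comparison into an expectation by uniform randomization resembles the device of Bell and Cover [14]. Lemma 4 follows Clarkson's principle that a solution built from a random sample has few violators [15]. Keeping the loss per level near one is familiar from metrical task systems [16], and subsampling a hierarchy of intervals is familiar from edit distance estimation [17]. In those last two settings, the algorithm does not have to travel to obtain information.

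## III. Preliminaries

### A. STL Robustness

For the signal temporal logic (STL) task "eventually $x\ge n$", the robustness of a trajectory is $\max_t x_t-n$. The reward in [1] is built on this quantity. Our rollouts never move left, apart from retracing excursions. Once those excursions are erased, comparing robustness amounts to comparing final abscissas.

### B. Exponential Weights and Concentration

Suppose each of $k$ experts suffers a loss in $[0,1]$ in each of $Q$ steps. Let the weight of an expert be $\exp(-\eta\cdot\text{its past loss})$. Then the sum of the weighted average losses exceeds the total loss of any expert by at most
$$\frac{\ln k}{\eta}+\frac{\eta Q}{8} \tag{1}$$
[12, Theorem 2.2].

We also use the Hoeffding–Azuma inequality. A sum of $Q$ adapted variables in $[0,1]$ exceeds the sum of their conditional means by $\eta Q$ with probability at most $e^{-2\eta^2Q}$. The same bound holds for the lower tail.

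### C. The Room Problem

Consider an $N\times N$ room containing unknown disjoint axis-parallel rectangles with sides at least one. A deterministic robot with only contact sensing can travel from a corner to the free center along a path of length $O(N\log N)$ [7]. We use this only in Section VI.

## IV. Problem Formulation

### A. Motivating Example

A rescue robot must cross a field of fallen walls. One winding corridor is fast, and most other routes force long detours. Many corridors look promising for a while and then end. The best corridor has slow stretches of its own, so slow progress is not by itself a reason to leave it. Mapping the field takes far longer than crossing it.

### B. Assumptions

A *scene* is a locally finite family of disjoint, bounded, open, axis-parallel rectangles with sides at least one. Its complement is $S_{safe}$. As in [2]–[4], the robot may move along obstacle boundaries, including between obstacles that touch. The rectangles may be regarded as already including a safety margin.

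The robot starts at the origin and moves at unit speed. A move into an obstacle is blocked, so the robot always remains in $S_{safe}$. It observes only its position and which directions are currently blocked. It can remember and retrace its own trail. The scene is fixed before the controller's random choices are made.

### C. Problem Statement

Let $S_{target}=\{(x,y):x\ge n\}$, with $n\ge2$.

**Definition 1** (Reaching time)**.** *The reaching time $t^\pi$ of a controller $\pi$ is the total time until it first enters $S_{target}$, including all exploration and retracing. The shortest time possible with full knowledge of the scene is $t^*$.*

**Definition 2** (Single-episode PAC time-optimality)**.** *A controller has PAC ratio $\alpha(n,\delta)$ if $\Pr[t^\pi\le\alpha(n,\delta)\,t^*]\ge1-\delta$ in every scene.*

## V. PAC Time-Optimal Reaching by Auditing and Scouting

The controller works in a hierarchy of horizontal bands, and each band has three routines. Track advances quickly whenever the band contains the optimal path. Sample is a cheaper version that looks at a few random sub-bands. Scout examines a finished run of Sample and returns a short list of sub-bands. The main step is to show that the slower this run was, the more likely Scout is to list the right sub-band.

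### A. Progress Measure and Basic Skills

Until the proof of Theorem 1, assume that some safe path $\Gamma$ to the target travels a total vertical distance of at most $n$. We use the lower bound on obstacle widths, but not the one on heights. For the analysis, delete the obstacles contained in $S_{target}$, extend $\Gamma$ horizontally, and let the robot continue past the target.

For $x\ge0$, consider the infimum of the times at which $\Gamma$ has abscissa greater than $x$. Let $y^*(x)$ be its height at that moment. Let $\tau(x)$ be $x$ plus the vertical distance that it has travelled by then. For $x\le x'$,
$$\tau(x')-\tau(x)\ge (x'-x)+|y^*(x')-y^*(x)|,\qquad 0\le\tau(x)\le x+n. \tag{2}$$
If an obstacle has its left side at $x$, then $y^*(x)$ is not strictly between its bottom and top. The controller never observes $\tau$ or $y^*$.

**Parameters.** Fix a sufficiently large absolute integer $h_0$, and set
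$$h=\max\{h_0,\,200\lceil\log_2 4n\rceil^2\},\quad \eta=1/h,\quad m=h^{38},\quad B=h^{63},\quad w=h^3B^4.$$
Let $K$ be the least integer with $B^K\ge4n$, so that $h\ge200K^2$. Put $r_j=2hB^2((1-\eta)B)^j$. For $j\le K$ we have $hB^{j+2}\le r_j\le2hB^{j+2}$.

**Cells.** A *cell* of level $j$ is an interval of heights with radius $r_j$. The root has level $K$ and center $0$. A cell of level $j\ge1$ has $B$ *children* of level $j-1$, centered at the midpoints of its $B$ equal parts.

A cell with center $y$ *covers* $x$ if $|y-y^*(x)|\le r_j$. It *firmly covers* $x$ if $|y-y^*(x)|\le(1-\eta)r_j$. The definitions and (2) give two facts.

- **(F1)** If a cell of positive level covers $x$, then one of its children firmly covers $x$.
- **(F2)** If a level-$j$ cell firmly covers $x$ and $|\tau(x')-\tau(x)|\le B^{j+2}$, then it covers $x'$.

An *anchor* is a safe point at the central height of some cell, where either the abscissa is an integer or moving right is blocked.

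**Skills.** A *skill* is a randomized routine with a home cell and a nominal *length* $\ell$. It starts at an anchor at the central height of its home cell, and it ends at no smaller abscissa. For a run from abscissa $x$ to $x'$, define
$$\text{gain}=\tau(x')-\tau(x),\qquad \text{rate}=\min\{1,\text{gain}/\ell\}.$$
The *price* of a skill is its worst-case running time divided by $\ell$.

For each level-$j$ cell $v$ we construct a skill $\mathrm{Track}_j(v)$ of length $B^j$. For $j\ge1$ we also construct $\mathrm{Sample}_j(v)$, of length $mB^{j-1}$.

At levels $0$ and $1$, all of these skills follow one rule. The robot moves right until it has advanced by $\ell$. When blocked, it searches the obstacle's left side for a corner within $2r_1$ of the central height, and continues from that corner. If there is no such corner, it stops.

Each search takes time at most $8r_1$, and each obstacle has width at least one. The price is therefore at most $1+16r_1\le w$. If the cell covers the starting abscissa, the rate is $1$. Indeed, an early stop means that $y^*$ is now more than $2r_1$ from the central height, so the gain is at least $r_1\ge\ell$.

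**Rollouts.** At level $j\ge2$, the robot changes height by a *shift*. It moves vertically toward the desired central height, and when blocked it moves right to the obstacle's corner. On reaching that height, it moves right until it is at an anchor. If its rightward displacement reaches $r_j$ first, the shift stops and is said to *escape*. An escape gains at least $r_j$, which exceeds the length of every skill used at level $j$.

A *rollout* of a skill from an anchor begins with a shift to the skill's home height. It then repeats the following $h$ times: run the skill, and shift back to that height. An escape of one of these shifts ends the rollout. Let $X(u)$ be the abscissa after $u$ repetitions, with $X(u)=\infty$ if such an escape has occurred.

### B. Reward Design for Comparing Skills

Let $\mathcal A$ be a collection of skills with a common length $\ell$ and with $\ln|\mathcal A|\le h$. Let $N\ge h^6|\mathcal A|$ be a power of $h$. Algorithm 1 defines a new skill of length $N\ell$.

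---
**Algorithm 1** $\mathrm{Blend}(\mathcal A,N)$

1. Give every skill weight $1$. Schedule $h^3$ blocks of $R=2N/h^4$ rounds each, and mark one uniformly random round in each block. For every round draw $u$ uniformly from $\{1,\dots,h\}$. If these numbers sum to more than $(1+2\eta)N$, stop.
2. In each round, draw a skill in proportion to its weight and perform the first $u$ repetitions of a rollout. If this rollout escapes, stop there; the run of Blend *escapes*.
3. If a marked round starts at $z$ and ends at abscissa $x'$, call $(z,x')$ a *probe*. Immediately *audit* each $a\in\mathcal A$ on this probe: perform a fresh full rollout of $a$ from $z$, and retrace it. Its $u$-th run is *counted* if $X(u)\le x'$. Then return to the end of the round.
4. At the end of each block, multiply the weight of $a$ by $e^{-\eta c(a)/h}$, where $c(a)$ is its number of counted runs on that block's probe.
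---

A run of Blend is *complete* if it finishes all blocks. Any skill of length $\ell$, whether or not it belongs to $\mathcal A$, can be audited on the probes of a complete run. We say that the skill *outpaces* the run if it has fewer than $(1-6\eta)h^4/2$ counted runs in total.

**Lemma 1** (Self-play)**.** *Except with probability $3e^{-h/2}$, a run of Blend either escapes, or is complete and has both of the following properties.*

*(i) No skill in $\mathcal A$ outpaces it.*

*(ii) If its gain is $G$ and its marked rounds have gains $G_1,\dots,G_{h^3}$, then $\sum_i\min\{G_i,h\ell\}\le G/R+h^3\ell$.*

*Proof.* The numbers drawn in step 1 have expected sum $(1+\eta)N$. By Hoeffding's inequality, that step stops with probability at most $e^{-h/2}$. We analyze the process without this stop.

Condition on the history before a marked round, and let $p$ be the normalized weights. The round ends at $X(u)$, for a skill drawn from $p$ and a uniform $u$. Take the audit of an independent skill drawn from $p$, at an independent uniform index. This is an independent copy of the same variable, so it is at most $X(u)$ with probability at least $1/2$. Hence
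$$\mathbb E\Big[\sum_a p(a)\,c(a)/h\Big]\ge\tfrac12 .$$
Here the sum is taken to be $1$ if an escape prevents the audit.

Except with probability $e^{-2h}$, these weighted averages add up to at least $(1/2-\eta)h^3$ over the blocks. The regret (1) is at most $2\eta h^3$. Every skill therefore has at least $(1/2-3\eta)h^4$ counted runs, which proves (i).

The audit in a block does not affect that block's rounds. Given the past and those rounds, the mark is therefore uniform. Apply Hoeffding–Azuma to $\min\{G_i,h\ell\}/(h\ell)$, giving gain zero to rounds that are not performed. This proves (ii) except with probability $e^{-2h}$. □

**Lemma 2** (Rate transfer)**.** *Let $\sigma$ be a complete run of Blend satisfying (ii). Suppose a skill of length $\ell$ is audited on its probes and does not outpace it. Then the average rate of that skill's counted runs is at most $\mathrm{rate}(\sigma)+9\eta$.*

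*Proof.* We may assume that $g=\mathrm{rate}(\sigma)<1$, so $G/R=gh^4\ell/2$. On probe $i$ there are at most $h$ counted runs. They occupy non-overlapping intervals of abscissas inside the marked round, so their rates sum to at most $\min\{G_i,h\ell\}/\ell$. By (ii), the average rate is at most
$$\frac{gh^4/2+h^3}{(1-6\eta)h^4/2}=\frac{g+2\eta}{1-6\eta}\le g+9\eta.\qquad\square$$

The lemma will be used in two ways. If a skill in $\mathcal A$ is always fast, then Blend is almost as fast. If Blend is slow, then its audits supply runs of each skill that are slow on average. Neither use requires knowledge of $\tau$.

### C. Main Algorithm

Let $j\ge2$, and let $I$ be a set of $k\in\{m,B\}$ children of a level-$j$ cell $v$. Algorithm 2 is a skill of length $kB^{j-1}$. We define $\mathrm{Track}_j(v)$ by taking all $B$ children. We define $\mathrm{Sample}_j(v)$ by taking a fresh uniformly random set of $m$ children. All blends below have home cell $v$ and use level-$j$ shifts.

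---
**Algorithm 2** $\mathrm{Explore}_j(v,I)$

Start a list $\Lambda$ with one arbitrary grandchild of $v$. Repeated entries are kept as separate skills. Perform $h^3$ *epochs*, each as follows.

1. Form two skills of length $\lambda=kB^{j-1}/h^{10}$:
$$P=\mathrm{Blend}\big(\{\mathrm{Sample}_{j-1}(c):c\in I\},\,kh^{15}\big),$$
$$T=\mathrm{Blend}\big(\{\mathrm{Track}_{j-2}(g):g\in\Lambda\},\,kB/h^{10}\big).$$
2. Run $\mathrm{Blend}(\{P,T\},h^7)$. After each complete run $\sigma$ of $P$ in its audits, call $\mathrm{Inspect}(c,\sigma)$ for every $c\in I$.
3. If the blend in step 2 is incomplete, stop. Otherwise append all the lists returned by Inspect to $\Lambda$.

$\mathrm{Inspect}(c,\sigma)$: Audit $\mathrm{Sample}_{j-1}(c)$ on the probes of $\sigma$, reusing the existing audits if $c\in I$. If it outpaces $\sigma$, *flag* $c$ and return the empty list. Otherwise apply $\mathrm{Scout}_{j-1}$ to a uniformly random counted run, and return the result.

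---
**Algorithm 3** $\mathrm{Scout}_j(\rho)$, for a recorded run $\rho$ of $\mathrm{Sample}_j(v)$ with sample $I$

1. If $j=1$ or $\rho$ stopped early, return the empty list.
2. Choose an epoch $e$ uniformly, and then a counted run $\sigma$ of $P$ in that epoch uniformly. If there is none, or if $\sigma$ is incomplete, return the empty list.
3. For each child $c\notin I$, compute $\Lambda_c=\mathrm{Inspect}(c,\sigma)$. For each $g\in\Lambda_c$, audit $\mathrm{Track}_{j-2}(g)$ on the probes of every complete counted run of $T$ in the epochs after $e$. Flag $c$ if one of these skills outpaces one of those runs.
4. If more than $m$ children were flagged in step 3, declare an *overflow* and return the empty list. Otherwise return $I$ together with the flagged children.
---

Inspect and Scout reach recorded points by retracing, and they finish where they began. Scout returns at most $2m$ cells, so $|\Lambda|\le1+2h^7km\le3kB/h^{18}$. All three blends therefore meet the requirements of Algorithm 1.

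Scout makes at most one recursive call per child, which is what keeps its cost from compounding.

**Lemma 3** (Running time)**.** *Track and Sample at level $j$ have price at most $(1+12\eta)^jw\le2w$. A call of $\mathrm{Scout}_j$ takes time at most $jwB^j/h^{13}$.*

*Proof.* The claims hold for $j\le1$. At level $j\ge2$, the robot stays within $3r_j$ of the central height, so a shift takes time at most $7r_j$. Every skill blended at this level has length $\ell\ge B^{j-2}$, and hence $14r_j+1\le\eta w\ell$.

Suppose the blended skills have price at most $w'$, where $w'\ge w$. One run with its shifts takes time at most $(1+\eta)w'\ell$. The rounds contain at most $(1+2\eta)N$ runs. The audits, with all retracing, cost at most as much as $4|\mathcal A|h^4\le\eta N$ further runs. The price of the blend is thus at most $(1+5\eta)w'$.

Explore contains at most $h^7$ audit runs of $P$. The inspections for each need one round trip along that run and at most $k$ calls of $\mathrm{Scout}_{j-1}$. Their total time is
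$$O(h^7w\lambda)+h^7k\cdot KwB^{j-1}/h^{13}\le\eta w\,kB^{j-1}.$$
Since $(1+5\eta)^2+\eta\le1+12\eta$, the price bound follows.

Scout can be carried out in three sweeps along $\rho$, treating all children together at each probe. The first sweep audits Sample, the second makes the recursive calls, and the third audits Track. Apart from the recursive calls, the time is
$$O\big(wmB^{j-1}+B\cdot h^4\cdot wmB^{j-2}+B\cdot m\cdot h^7\cdot h^4\cdot wB^{j-2}\big)=O(wB^j/h^{14}).$$
Adding at most $B$ recursive calls proves the second claim. □

These estimates leave room to charge one extra time step for every run of a skill. Thus $\mathrm{Track}_K$ contains at most $2wB^K$ runs. It also stays at abscissas in $[0,2wB^K]$. There are at most $2B^K$ central heights, each with at most two anchors per half-open unit interval. So at most $e^h$ anchors can ever be visited.

Define
$$\theta_j=1-40Kj\eta,\qquad \kappa_j=\theta_{j-1}-20\eta .$$
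Both sequences decrease, and both exceed $1/2$ for $j\le K$. An *error* is any of the following events:

- a run of Blend violates the conclusion of Lemma 1;
- a call of Scout overflows;
- a run of $\mathrm{Track}_j(v)$ starts at an abscissa covered by $v$ and has rate below $\theta_j$.

A run or call is *clean* if no error occurs in it, including in its nested calls.

**Lemma 4** (Few flags)**.** *The probability that a run of $\mathrm{Sample}_j$ is clean and that the call of Scout on it overflows is at most $e^{-h}$.*

*Proof.* Before drawing $I$, give each child $c$ an independent table $\omega_c$ of random seeds. The table has a separate entry for each possible audit or inspection on behalf of $c$, indexed by its position in the schedule. This includes the audits of cells returned by inspecting $c$. Explore uses the table when $c\in I$, and Scout uses it otherwise. The distribution of the algorithm is unchanged.

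A *transcript* specifies the positions of $\sigma$ and of the later runs of $T$ used in Algorithm 3, together with all their probes. It has at most $h^3(1+h^7)$ probes, each determined by two anchors. There are therefore at most $e^{h^{12}}$ transcripts.

Whether the test in step 3 flags a child $c$ depends only on the transcript and $\omega_c$. This test is defined for every child, including those in $I$. Fix the tables. Each possible transcript now determines a set of flagged children. If that set has more than $m$ members, then $I$ misses it with probability at most
$$(1-m/B)^m\le e^{-h^{13}}.$$
By a union bound, $I$ meets every such set except with probability $e^{-h}$.

In a clean run, the actual transcript flags no child $c\in I$. Indeed, $\mathrm{Sample}_{j-1}(c)$ is one of the skills blended in $\sigma$. The cells returned by $\mathrm{Inspect}(c,\sigma)$ are blended in every run of $T$ in later epochs. By Lemma 1(i), none of these skills outpaces those runs. An overflow would therefore give a flagged set of more than $m$ children that misses $I$. □

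**Lemma 5** (Progress or discovery)**.** *Let $v$ have level $j\ge1$ and cover the starting abscissa $x$.*

*(a) Let $\rho$ be a clean run of $\mathrm{Sample}_j(v)$. Given $\rho$, the probability that $\mathrm{Scout}_j(\rho)$ is clean and returns no child firmly covering $x$ is at most*
$$\frac{\mathrm{rate}(\rho)}{\kappa_j}+40j\eta. \tag{3}$$

*(b) The probability that $\mathrm{Track}_j(v)$ has rate below $\theta_j$, with no other error inside it, is at most $e^{-h}$.*

*Proof.* For $j=1$ both skills have rate $1$, and both claims hold. Let $j\ge2$, and assume (a) at level $j-1$. By (F1), some child $c^*$ firmly covers $x$.

*Part (a).* We may assume $\mathrm{rate}(\rho)<1$. The gain of $\rho$ is then below $B^j$, so no epoch and no counted run of $P$ or $T$ has escaped. Let $J$ be the interval between the first and last abscissas of $\rho$. Every counted run considered below starts and ends in $J$. By (F2), $c^*$ covers all of $J$, and so does any grandchild that firmly covers one point of $J$.

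If $c^*\in I$, a clean Scout returns it. Suppose $c^*\notin I$, so that its seeds are independent of $\rho$. Let $g_e$ be the rate of epoch $e$. The epochs have equal lengths, so the average of the $g_e$ is at most $\mathrm{rate}(\rho)$. Call an epoch *slow* if $g_e<\kappa_j$.

First suppose that the chosen epoch $e$ precedes some slow epoch $e'$. By Lemma 2, the chosen run $\sigma$ has expected rate at most $g_e+9\eta$. If $\mathrm{Sample}_{j-1}(c^*)$ outpaces $\sigma$, then $c^*$ is flagged. Otherwise, Lemma 2 shows that the run passed to $\mathrm{Scout}_{j-1}$ has expected rate at most $\mathrm{rate}(\sigma)+9\eta$. Consider the event that the inspection is clean, does not flag $c^*$, and returns no grandchild firmly covering a point of $J$. By the induction hypothesis, its probability is at most
$$\frac{g_e+18\eta}{\kappa_{j-1}}+40(j-1)\eta. \tag{4}$$

Suppose instead that the inspection returns such a grandchild $g^*$. By Lemma 2, epoch $e'$ has a counted run of $T$ with rate below $\kappa_j+9\eta$. If $\mathrm{Track}_{j-2}(g^*)$ did not outpace that run, one of its own counted runs would have rate below $\kappa_j+18\eta<\theta_{j-2}$. That would be an error, because $g^*$ covers $J$. So a clean Scout flags $c^*$. Thus (4) bounds the failure probability given $e$.

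Now suppose that no slow epoch follows $e$. If $e$ is not slow, then (4) is at least $1$ and remains a valid bound. Otherwise $e$ is the last slow epoch, which is chosen with probability $h^{-3}$. Averaging over $e$, and using $1/2<\kappa_j\le\kappa_{j-1}$, bounds the failure probability by
$$\frac{\mathrm{rate}(\rho)}{\kappa_j}+36\eta+40(j-1)\eta+h^{-3}.$$
This proves (3).

*Part (b).* Call an epoch *deficient* if it is complete, has rate below $\theta_j+\eta$, and ends while the total gain is still below $B^j$. Say that a *discovery* occurs when an inspection returns a grandchild that firmly covers an abscissa between $x$ and the end of the current epoch.

After a discovery, no later epoch is deficient unless an error occurs. To see this, apply Lemma 2 twice to such an epoch. It yields a counted run of $\mathrm{Track}_{j-2}$ in the discovered cell with rate below $\theta_j+19\eta<\theta_{j-2}$. By (F2), this is an error.

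An epoch does not use the results of its own inspections. We may therefore reveal the epoch first and those inspections afterwards. If the epoch is deficient and has no error so far, Lemma 2 gives a counted run $\sigma$ of $P$ with rate below $\theta_j+10\eta$. Since $I$ contains every child, $\mathrm{Inspect}(c^*,\sigma)$ is called. By Lemma 2 and part (a) at level $j-1$, the conditional probability that this call is clean and makes no discovery is at most
$$\frac{\theta_j+19\eta}{\kappa_{j-1}}+40(j-1)\eta\;\le\;1-(80K-39)\eta+40(K-1)\eta\;\le\;1-\eta .$$
Here we used $\kappa_{j-1}=\theta_j+(80K-20)\eta\le1$.

Suppose the final rate is below $\theta_j$ and there is no other error. Then all $h^3$ epochs are complete. More than $h^2$ of them are deficient, since otherwise the rate would be at least $(1-\eta)(\theta_j+\eta)\ge\theta_j$. The first $h^2$ deficient epochs must then all be clean and make no discovery. This has probability at most $(1-\eta)^{h^2}\le e^{-h}$. □

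**Theorem 1** (Polylogarithmic PAC time-optimality)**.** *There is a randomized controller, using only the four axis directions, that remains safe and satisfies*
$$\mathbb E[t^\pi]=O(t^*\log^{636}n)$$
*in every scene. For each $\delta\in(0,1/2]$, there is such a controller with PAC ratio $O(\log^{636}n\cdot\log(1/\delta))$.*

*Proof.* First keep the assumption of Section V-A, and run $\mathrm{Track}_K$ on the root, which covers $0$. If any error occurs, the first one is an event bounded in Lemma 1, Lemma 4 or Lemma 5(b). Each bound holds given the history before the corresponding run starts, and each run of Sample is scouted at most once. The probability of any error is therefore $O(wB^Ke^{-h/2})\le1/4$.

In a clean run, the gain is at least $\theta_KB^K>2n$. By (2), the robot has reached the target. By Lemma 3, the time is always at most
$$2wB^K\le8wBn=8h^{318}n .$$

Now take an arbitrary scene. For $a=1,2,4,\dots$, make an attempt in coordinates where all heights are divided by $a$, and retrace to the origin if it fails. Obstacle widths are unchanged by this scaling. An attempt with its return takes real time at most $16ah^{318}n$.

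Once $an\ge t^*$, an optimal path satisfies the assumption of Section V-A, so each attempt succeeds with probability at least $3/4$. The first such $a$ has $an\le2\max\{n,t^*\}=2t^*$. Later costs double, while the probability of incurring them falls by a factor of four. The expected time is therefore $O(h^{318}t^*)$.

For the PAC bound, make $\lceil\log_2(1/\delta)\rceil$ attempts at each value of $a$. Finally, $h=O(\log^2n)$. □

## VI. Case Study: Point Targets

A survivor occupies a point rather than a half-plane. We handle this case by following the plan of [3], which solves a wall problem and then a room problem. A folding map lets us apply the result of [7] without examining its algorithm.

**Theorem 2** (Point targets)**.** *If the target is a safe point at $\ell_1$ distance $n\ge2$, there is a safe controller with $\mathbb E[t^\pi]=O(t^*\log^{636}n\cdot\log t^*)$.*

*Proof.* Two perpendicular axis directions are never both blocked. In time at most $n$, a monotone staircase toward the target therefore reaches a point that shares a coordinate with it. Choose coordinates in which this point is the origin and the target is $(n',0)$, with $0<n'\le n$.

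The proof of Theorem 1 also applies to the line $x=n'$, with parameters chosen from $n$. The robot reaches this line at some time $t_1$. After a reflection, we may assume that it arrives at $(n',-b)$ with $0\le b\le t_1$. Erasing retraced excursions gives a safe curve $C$ to this point with nondecreasing abscissa.

Next, move up, and move left when blocked, until the height is $0$. We claim that this staircase stays in the set $U$ of points of the strip $0\le x\le n'$ that lie on or above $C$. Upward moves stay in $U$. Suppose an obstacle $O$ blocks the robot at a negative height. The part of $O$ in the strip is connected, meets $U$ and misses $C$, so it lies in $U\setminus C$. Every point of $U$ with $x=0$ and $y<0$ belongs to $C$. Hence $O$ does not meet the line $x=0$, and the move along its bottom stays in $U$. The staircase thus has length at most $n+b$.

Translate the target to the origin. The staircase cuts off a compact region $\Omega$ of the quadrant $\{x\le0,\ y\le0\}$, and this region contains the target. If an obstacle meets $\Omega$, its whole intersection with the quadrant lies in $\Omega$. Define
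$$\phi(X,Y)=\big(-\max\{|X|-1,0\},\,-\max\{|Y|-1,0\}\big).$$
The preimages of the obstacles that meet $\Omega$ form disjoint rectangles with sides at least one. They lie in a square room of side $O(n+b)$, whose center is free and maps to the target.

Let $\psi$ be the identity on $\Omega$, and let it send every other point of the quadrant to the staircase point with the nearest value of $x-y$. This map is Lipschitz with an absolute constant. Simulate the algorithm of [7] in the virtual room, keeping the real robot at the image of the virtual robot under $\psi\circ\phi$. The real path is safe, and its contacts determine all virtual contacts.

The robot reaches the target in a further $O((n+t_1)\log(n+t_1))$ time. The proof of Theorem 1 gives $\Pr[t_1>2^it_0]\le4^{-i}$ for some $t_0=O(t^*\log^{636}n)$. Summing over $i$ proves the bound. □

## VII. Conclusion

Among unknown rectangular obstacles in the plane, a model-free controller can arrive within a polylogarithmic factor of the shortest time on its first mission. Deterministic controllers must lose a factor $\Omega(\sqrt n)$, so the probabilistic form of the guarantee is essential in this setting.

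We have not optimized the exponent, and the exact randomized ratio remains unknown. Other open questions are whether the factor $\log t^*$ for point targets can be replaced by a power of $\log n$, and whether a similar guarantee holds for vehicles that cannot retrace their paths.

## References

[1] M. Liu, P. Lu, X. Chen, O. Sokolsky, I. Lee, and F. Kong, "Model-free PAC time-optimal control synthesis with reinforcement learning," in *MEMOCODE*, 2024.

[2] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoretical Computer Science*, vol. 84, pp. 127–150, 1991.

[3] A. Blum, P. Raghavan, and B. Schieber, "Navigating in unfamiliar geometric terrain," *SIAM Journal on Computing*, vol. 26, pp. 110–137, 1997.

[4] P. Berman, A. Blum, A. Fiat, H. Karloff, A. Rosén, and M. Saks, "Randomized robot navigation algorithms," in *SODA*, pp. 75–84, 1996.

[5] H. Karloff, Y. Rabani, and Y. Ravid, "Lower bounds for randomized k-server and motion-planning algorithms," *SIAM Journal on Computing*, vol. 23, 1994.

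[6] A. Blum and P. Chalasani, "An online algorithm for improving performance in navigation," *SIAM Journal on Computing*, vol. 29, 2000.

[7] E. Bar-Eli, P. Berman, A. Fiat, and P. Yan, "On-line navigation in a room," *Journal of Algorithms*, vol. 17, pp. 319–341, 1994.

[8] R. Grande, T. Walsh, and J. How, "Sample efficient reinforcement learning with Gaussian processes," in *ICML*, pp. 1332–1340, 2014.

[9] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[10] P. Bergé, V. Chernyshev, M. Marin, A. Pyrko, and L. Salaün, "Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids," arXiv:2610.13712, 2026.

[11] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, pp. 119–139, 1997.

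[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," in *COLT*, 2015.

[14] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Mathematics of Operations Research*, vol. 5, pp. 161–166, 1980.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, pp. 488–499, 1995.

[16] Y. Bartal, A. Blum, C. Burch, and A. Tomkins, "A polylog(n)-competitive algorithm for metrical task systems," in *STOC*, 1997.

[17] A. Andoni, R. Krauthgamer, and K. Onak, "Polylogarithmic approximation for edit distance and the asymmetric query complexity," in *FOCS*, 2010.
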